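# Averaging, blame, and the worst-case error of real-valued combinations of classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much accuracy can be lost by averaging the real outputs of classifiers. Suppose that each of $T$ machines is linear in a $d$-dimensional feature space and separates its own random subsample of $r$ points. We prove that, with high probability, every convex combination of the machines has test error $O(d\log(2rT)/r)$. No margin, norm bound or stability is assumed, and the coefficients may depend on the data. Earlier results give a bound that is larger by about a factor $\min\{T,d\}$. The new bound is optimal when $rT\ge d^2$. The factor $\log T$ is needed even for the uniform average of hard margin support vector machines, whose error can therefore grow as machines are added. The upper bound follows from an extension of the Vapnik–Chervonenkis inequality in which each machine is charged for its share of the ensemble's mistakes, on its own subsample only.

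**Keywords:** Bagging, Averages of Machines, Support Vector Machines, Uniform Convergence

## 1. Introduction

Classifiers trained on random subsamples can be combined by counting their votes (Breiman, 1996) or by averaging their real outputs. Evgeniou, Pontil and Elisseeff (2004) studied the second scheme for kernel machines, such as support vector machines (SVMs), trained on small subsamples. Their bounds show that the error of the average can be estimated well. As they point out, this does not say how the error compares with that of a single machine.

A majority vote errs only when half of its members do, so its error is at most twice their mean error. It can also be much better (Larsen, 2023). An average of real outputs has no such protection, since one wrong machine with a large output can outweigh all the others. This suggests the question studied here: *if every machine classifies its own subsample correctly, how bad can their average be?*

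Existing analyses control the size of the outputs. Bounds for convex combinations involve a margin (Koltchinskii and Panchenko, 2002; Evgeniou et al., 2004; Cortes et al., 2011), and bounds for parameter averaging use strong convexity (Zhang et al., 2013). Without such conditions, an average of separating hyperplanes need not separate the pooled data (McDonald et al., 2010). The best margin-free guarantee that we can extract from earlier work is $\min\{T,d\}$ times the error of the worst member, which is roughly $d^2/r$ for a large ensemble. No argument that uses only the errors of the members can remove this factor.

We show that the true order is $d\log(rT)/r$, apart from a gap in the logarithm when $rT$ is close to $d$. Thus an average of polynomially many machines, with any coefficients, satisfies the classical guarantee for one separating hyperplane. On the other hand, the uniform average of $T$ SVMs can have error of order $d\log T/r$, while their majority vote has error $O(d/r)$ for every $T$.

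The difficulty is that the ensemble has $dT$ parameters, while each machine sees only $r$ points. We divide every mistake of the ensemble among the machines responsible for it, and show that the normalization in this division can be described by $4d$ parameters. The proof uses Cauchy projections (Indyk, 2006) and ideas from the sampling of subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015). The closest earlier results concern intersections of convex hulls of random sets, and we compare with them in Section 6.

Section 2 fixes the notation. Section 3 gives the upper bounds, which rest on a sampling inequality proved in Section 4. Section 5 contains the lower bounds, and Section 6 treats other ways of forming the ensemble.

## 2. Background and Notations

We consider a kernel $K(\mathbf x,\mathbf x')=\langle\phi(\mathbf x),\phi(\mathbf x')\rangle$ whose feature map takes values in $\mathbb R^d\setminus\{0\}$. A bias term can be included as a constant feature. We use the following notation:

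- An example $(\mathbf x,y)$, with $y\in\{-1,1\}$, is represented by $z=y\phi(\mathbf x)$. The machine $f(\mathbf x)=\langle w,\phi(\mathbf x)\rangle$ *errs* on it if $\langle w,z\rangle<0$. Ties are discussed after Corollary 3.1.
- The training set is $D_\ell=(z_1,\dots,z_\ell)$. Unless it is said to be fixed, it is drawn independently from a distribution $P$.
- $R(f)$ is the probability under $P$ that $f$ errs, and $\mathrm{Err}(f)$ is the fraction of $D_\ell$ on which it errs.
- We write $s_-=\max\{-s,0\}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1. AVERAGES AND BLAME

The subsamples $D_1,\dots,D_T$ each consist of $r\le\ell$ points drawn uniformly without replacement from $D_\ell$. They are independent given $D_\ell$. An ensemble is
$$F=\sum_{t=1}^T c_tf_t,\qquad c_t\ge0,\quad \sum_t c_t=1 .$$
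We absorb the coefficients into the weights. Thus $w_t$ is the weight vector of $c_tf_t$, and $v=\sum_t w_t$ is the weight vector of $F$.

**Definition (Blame).** If $F$ errs on $z$, the blame of machine $t$ at $z$ is
$$b_t(z)=\frac{\langle w_t,z\rangle_-}{\sum_{s=1}^T\langle w_s,z\rangle_-}.$$
Otherwise $b_t(z)=0$. The empirical blame of the ensemble is
$$\mathrm{Bl}(F)=\frac1r\sum_{t=1}^T\ \sum_{z\in D_t}b_t(z). \tag{1}$$

The blame depends on the members and not only on their sum. Since $\sum_t b_t(z)$ is the indicator that $F$ errs on $z$, the quantity (1) is an unbiased estimate of $R(F)$ when the machines are fixed in advance. It vanishes when no machine errs on its own subsample.

### 2.2. STANDARD TOOLS

Besides Bernstein's inequality, symmetrization and the contraction principle (Ledoux and Talagrand, 1991), we use three known facts.

*Relative deviations* (Vapnik, 1998, Chapter 4). Let $Q_n$ be the empirical measure of $n$ independent points from a distribution $Q$ on $\mathbb R^d$. Let $0<\varepsilon<1$ and $\xi>0$. With probability at least $1-e^{-\xi}$, every set $A=\{z:\langle v,z\rangle<0\}$ satisfies
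$$(1-\varepsilon)Q(A)\le Q_n(A)+C\,\frac{d\log(2n)+\xi}{\varepsilon n}. \tag{2}$$

*Talagrand's inequality* (a consequence of Klein and Rio, 2005, Theorem 1.1). Let $\omega_1,\dots,\omega_m$ be independent, and let $Z$ be the supremum of a separable family of sums $\sum_k g_k(\omega_k)$. Suppose that every term is centered and at most $\Lambda$ in absolute value, and that every sum has variance at most $V$. With probability at least $1-e^{-\xi}$,
$$Z\le 2\,\mathbb EZ+\sqrt{2V\xi}+4\Lambda\xi . \tag{3}$$

*Sign patterns* (Warren, 1968; Goldberg and Jerrum, 1995). A family of $q\ge1$ real polynomials of degree at most $k\ge1$ in $\nu$ variables takes at most $(8eqk)^\nu$ sign patterns in $\{-,0,+\}^q$.

## 3. Error Bounds for Averages of Kernel Machines

We first record what follows from known results. By Carathéodory's theorem for cones, $v$ is a nonnegative combination of at most $d$ of the $w_t$. Whenever $F$ errs, one of these machines errs. Hence
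$$R(F)\le\min\{T,d\}\,\max_t R(f_t). \tag{4}$$
If no machine errs on its subsample, (2) bounds the maximum by $O((d\log(2r)+\log T)/r)$ with high probability. For hard margin SVMs the factor $\log(2r)$ can be removed (Bousquet et al., 2020). In both cases the resulting bound is trivial when $r\le d\min\{T,d\}$.

Our main result has no factor $\min\{T,d\}$ and does not require separable data.

**THEOREM 3.1.** *Let $\varepsilon,\eta\in(0,1)$. With probability at least $1-\eta$, simultaneously for all $w_1,\dots,w_T\in\mathbb R^d$,*
$$(1-\varepsilon)R(F)\le \mathrm{Bl}(F)+C\,\frac{d\log(2rT)+\log(1/\eta)}{\varepsilon r}. \tag{5}$$
*For every fixed training set, the same statement holds with $\mathrm{Err}(F)$ in place of $R(F)$, the probability being over the subsamples.*

Notice that for $T=1$ the blame is the error on the subsample, so (5) reduces to (2). Taking $\varepsilon=1/2$ gives the upper bound announced in the introduction.

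**COROLLARY 3.1.** *With probability at least $1-\eta$, every convex combination $F$ of machines that make no errors on their own subsamples satisfies*
$$R(F)\le C\,\frac{d\log(2rT)+\log(1/\eta)}{r}.$$

If the machines separate their subsamples strictly, ties can be counted as errors at the cost of a factor three. Choose a vector $u$ with $P(\langle u,z\rangle=0)=0$; almost every $u$ has this property. Perturb one machine with $c_t>0$ by a small positive multiple of $u$, and also by a small negative multiple. The corollary applies to both perturbed ensembles, and almost every tie of $F$ is an error of one of them.

Theorem 3.1 is derived from a statement about a finite set of points. Call $\omega_1,\dots,\omega_m$ a *sampling scheme of rate* $p\in(0,1]$ if they are independent random elements of $[n]\times[T]$ and
$$\sum_{k=1}^m\Pr\{\omega_k=(i,t)\}=p\qquad\text{for all }(i,t).$$
In particular $m=pnT$. The event $\omega_k=(i,t)$ means that point $i$ is given to machine $t$. Let $M(i,t)$ be the number of times this happens.

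**PROPOSITION 3.1.** *Fix $z_1,\dots,z_n\in\mathbb R^d$, a sampling scheme of rate $p$, $\varepsilon\in(0,1)$ and $\xi>0$. With probability at least $1-e^{-\xi}$, for all $w_1,\dots,w_T$,*
$$(1-\varepsilon)\,p\,|\{i:\langle v,z_i\rangle<0\}|\le\sum_{i,t}M(i,t)b_t(z_i)+C\,\frac{d\log(2nT)+\xi}{\varepsilon}.$$

The proposition is proved in Section 4.

**Proof of Theorem 3.1:** *Independent samples.* Suppose first that the $D_t$ are independent samples of $r$ independent points from a distribution $Q$. We claim that, with probability at least $1-4e^{-\xi}$, all ensembles satisfy
$$(1-\varepsilon)^2\,r\,Q(\langle v,z\rangle<0)\le r\,\mathrm{Bl}(F)+C_0\,\frac{d\log(2rT)+\xi}{\varepsilon}, \tag{6}$$
where $C_0$ is an absolute constant.

Draw a pool of $n=(rT)^2$ independent points from $Q$. Give each machine $r$ indices drawn uniformly with replacement from $[n]$. This is a sampling scheme of rate $r/n$. Apply Proposition 3.1 conditionally on the pool, and apply (2) to the pool. Together they show that (6) fails for the resulting samples with probability at most $2e^{-\xi}$.

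All $rT$ indices are distinct with probability at least $1/2$. Conditionally on this event, the selected points are independent with law $Q$. The conditioning at most doubles the failure probability, which proves the claim.

*A fixed training set.* Let $Q$ be the empirical measure of $D_\ell$. For an $\ell\times T$ array $M$, define
$$Y(M)=\frac{\varepsilon}{C_0}\sup_{w_1,\dots,w_T}\Big[(1-\varepsilon)^2r\,\mathrm{Err}(F)-\sum_{i,t}M(i,t)b_t(z_i)\Big]-d\log(2rT).$$
This is a convex function of $M$. Let $M'$ record $r$ draws with replacement for each machine. By (6), $\Pr\{Y(M')>\xi\}\le4e^{-\xi}$ for all $\xi>0$, and so $\mathbb Ee^{Y(M')/2}\le5$.

We pass to sampling without replacement as in Hoeffding (1963). For each machine, complete the set of indices drawn to a set of size $r$, uniformly at random. Let $M$ be the indicator array of these sets. By symmetry the sets are uniform and $\mathbb E[M'\mid M]=M$. Jensen's inequality gives $\mathbb Ee^{Y(M)/2}\le5$, so $Y(M)\le2\log(5/\eta)$ with probability at least $1-\eta$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the statement about $\mathrm{Err}(F)$.

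*The test error.* Apply (2) to $D_\ell$, and use $\log(2\ell)/\ell\le\log(2r)/r$. Combining this with the previous step, each with parameters $\varepsilon/2$ and $\eta/2$, gives (5). □

## 4. The Sampling Inequality

Fix the points and the sampling scheme of Proposition 3.1, and write $\omega_k=(i_k,t_k)$. For an $n\times T$ array $a$, put
$$|a|_i=\sum_t|a(i,t)|,\qquad \|a\|^2=\sum_i|a|_i^2,$$
$$\Delta(a)=\sum_{i,t}\big(p-M(i,t)\big)a(i,t)=\sum_k\big(\mathbb E\,a(\omega_k)-a(\omega_k)\big).$$
The Frobenius norm satisfies $\|a\|_F\le\|a\|\le\sqrt T\|a\|_F$. The array $a_-$ is defined entrywise.

We need an upper bound on $\Delta(b)$, where $b(i,t)=b_t(z_i)$. If the error set and the denominators of the blame were known in advance, $b$ would be the negative part of an array whose columns lie in a known subspace of dimension at most $d$. The first lemma treats this case.

**LEMMA 4.1.** *Let $L\subseteq\mathbb R^n$ be a fixed subspace of dimension at most $d$. Let $\varepsilon\in(0,1)$ and $\xi>0$. With probability at least $1-e^{-\xi}$, every array $a$ with columns in $L$ satisfies*
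$$\Delta(a_-)\le C\Big(\varepsilon p\|a\|^2+\frac{d\log(2T)+\xi}{\varepsilon}\Big).$$

**Proof:** Let $h=1+\log T$. Let $\Pi$ be the orthogonal projection onto $L$, and put $\tau_i=\Pi_{ii}$. Then
$$\sum_j\Pi_{ij}^2=\tau_i,\qquad \sum_i\tau_i\le d,\qquad \Pi_{ij}^2\le\tau_i\tau_j .$$
The set $H=\{i:\tau_i>p/h\}$ therefore has at most $dh/p$ elements.

*Truncation.* Define $\tilde a(i,t)=\min\{a(i,t)_-,1/\varepsilon\}$ for $i\notin H$, and $\tilde a(i,t)=0$ for $i\in H$. Both $M$ and $a_--\tilde a$ are nonnegative. For $s\ge0$ we have $s-\min\{s,1/\varepsilon\}\le\varepsilon s^2$ and $s\le\varepsilon s^2+1/\varepsilon$. Hence
$$\Delta(a_-)-\Delta(\tilde a)\le \varepsilon p\sum_{i\notin H}|a|_i^2+p\sum_{i\in H}|a|_i\le\varepsilon p\|a\|^2+\frac{dh}{\varepsilon}. \tag{7}$$

*Expectation.* Let $Z_B$ be the supremum of $\Delta(\tilde a)$ over the arrays with columns in $L$ and $\|a\|\le B$. Let $\sigma_k$ be independent uniform signs. The map $s\mapsto\min\{s_-,1/\varepsilon\}$ is 1-Lipschitz and vanishes at zero. Symmetrization and contraction give
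$$\mathbb EZ_B\le C\,\mathbb E\sup_a\sum_k\sigma_k\mathbf 1\{i_k\notin H\}\,a(i_k,t_k).$$
Since $a(j,t)=\sum_i\Pi_{ij}a(i,t)$, the inner sum equals $\sum_{i,t}a(i,t)G(i,t)$, where
$$G(i,t)=\sum_k\sigma_k\,\Pi_{i\,i_k}\,\mathbf 1\{i_k\notin H,\ t_k=t\}.$$
With $G_i=\max_t|G(i,t)|$, it is at most $\sum_i|a|_iG_i\le B(\sum_iG_i^2)^{1/2}$.

If $\tau_i=0$ then $G_i=0$. Otherwise, the terms of $G(i,t)$ are independent, centered and bounded by $\sqrt{p\tau_i/h}$. Their total variance is at most $p\sum_j\Pi_{ij}^2=p\tau_i$. For $\lambda\ge3$, Bernstein's inequality gives
$$\Pr\{G_i>\lambda\sqrt{p\tau_ih}\}\le2T\exp\Big(-\frac{\lambda^2h}{2+2\lambda/3}\Big)\le2e^{1-3\lambda/8}.$$
Thus $\mathbb EG_i^2\le Cp\tau_ih$, and $\mathbb EZ_B\le CB\sqrt{pdh}$.

*Concentration.* The terms of $\Delta(\tilde a)$ are bounded by $1/\varepsilon$, and its variance is at most $p\|a\|_F^2\le pB^2$. By (3), with probability at least $1-e^{-\zeta}$,
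$$Z_B\le C\Big(B\sqrt{p(dh+\zeta)}+\frac\zeta\varepsilon\Big)\le C\Big(\varepsilon pB^2+\frac{dh+\zeta}{\varepsilon}\Big).$$
Apply this for $j=1,2,\dots$ with $\zeta=\xi+j$ and $B_j^2=2^j(dh+\xi)/(\varepsilon^2p)$. With probability at least $1-e^{-\xi}$, we obtain $Z_{B_j}\le C\varepsilon pB_j^2$ for all $j$. For any $a$, the least $j$ with $\|a\|\le B_j$ satisfies $B_j^2\le2\|a\|^2+B_1^2$. Together with (7), this proves the lemma. □

The denominators of the blame depend on all $dT$ parameters. We will replace them by random denominators taken from a smaller family. For $\theta=(v,u_1,u_2,u_3)\in\mathbb R^{4d}$, let
$$s_i=\sum_{j=1}^3|\langle u_j,z_i\rangle|,\qquad N_\theta=\{i:\langle v,z_i\rangle<0,\ s_i>0\}.$$
For $w\in\mathbb R^d$, consider the vector with entries $\langle w,z_i\rangle/s_i$ on $N_\theta$ and zero elsewhere. These vectors form a subspace $L_\theta\subseteq\mathbb R^n$ of dimension at most $d$. Let $\Pi_\theta$ be the orthogonal projection onto it.

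**LEMMA 4.2.** *For $0<\delta\le1$ there is a set $\Theta$ of at most $(2n/\delta)^{Cd}$ parameters such that every $\theta$ has some $\theta'\in\Theta$ with $\|\Pi_\theta-\Pi_{\theta'}\|_{\rm op}\le\delta$.*

**Proof:** Classify the parameters by the signs of the $4n$ linear forms $\langle v,z_i\rangle$ and $\langle u_j,z_i\rangle$. There are at most $(32en)^{4d}$ classes. Within a class, $N_\theta$ is a fixed set $N$, and each $s_i$ agrees with a fixed linear form in $\theta$. If $N$ is empty then $\Pi_\theta=0$, and one representative suffices.

Otherwise, restrict attention to the coordinates in $N$. Let the columns of a matrix $X$ be a basis of $\{(\langle w,z_i\rangle)_{i\in N}:w\in\mathbb R^d\}$. Multiply row $i$ of $X$ by $\prod_{j\in N\setminus\{i\}}s_j$, and call the result $U$. The columns of $U$ are a basis of $L_\theta$, so
$$\Pi_\theta=\frac{U\,\mathrm{adj}(U^\top U)\,U^\top}{\det(U^\top U)} .$$
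The matrix $U$ has at most $n$ columns, and its entries have degree less than $n$ in $\theta$. Hence the numerators and the denominator have degree at most $2n^2$. The denominator is positive on the class.

Subdivide the class by comparing each entry of $\Pi_\theta$ with each multiple of $\delta/n$ in $[-1,1]$. These comparisons are the signs of at most $3n^3/\delta$ polynomials of degree at most $2n^2$. There are thus at most $(48en^5/\delta)^{4d}$ subclasses. Within a subclass, corresponding entries differ by at most $\delta/n$, so the projections differ by at most $\delta$ in operator norm. Take one parameter from each subclass. □

Notice that the size of $\Theta$ does not depend on the range of the numbers $s_i$. This is why no margin is needed.

**Proof of Proposition 3.1:** Take $\delta=1/(2nT)$ in Lemma 4.2. Apply Lemma 4.1 to every $L_{\theta'}$ with $\theta'\in\Theta$, using $\xi+\log|\Theta|$ in place of $\xi$. We work on the event, of probability at least $1-e^{-\xi}$, on which all these conclusions hold.

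Let $a$ have columns in an arbitrary $L_\theta$. Choose $\theta'$ as in Lemma 4.2, and put $a'=\Pi_{\theta'}a$. Then $\|a-a'\|_F\le\delta\|a\|$, and so $\|a'\|\le2\|a\|$. Since $\sum_{i,t}|p-M(i,t)|\le2pnT$, we also have
$$|\Delta(a_-)-\Delta(a'_-)|\le2pnT\delta\|a\|=p\|a\|\le\varepsilon p\|a\|^2+1/\varepsilon .$$
Consequently, for every $\theta$ and every $a$ with columns in $L_\theta$,
$$\Delta(a_-)\le C\Big(\varepsilon p\|a\|^2+\frac{d\log(2nT)+\xi}{\varepsilon}\Big). \tag{8}$$

Now fix any $w_1,\dots,w_T$. Put $w_0=v=\sum_{t\ge1}w_t$ and $N=\{i:\langle v,z_i\rangle<0\}$. For $i\in N$,
$$q_i:=\sum_{t=0}^T|\langle w_t,z_i\rangle|=2\sum_{t=1}^T\langle w_t,z_i\rangle_->0. \tag{9}$$
Let $\gamma_{jt}$ be independent standard Cauchy variables, and set
$$u_j=\sum_{t=0}^T\gamma_{jt}w_t,\qquad j=1,2,3.$$
A linear combination of independent standard Cauchy variables is Cauchy, with scale equal to the sum of the absolute values of the coefficients. Hence, for every $i\in N$, the ratio $s_i/q_i$ has the law of $S=|\gamma_{10}|+|\gamma_{20}|+|\gamma_{30}|$. Since $\Pr\{S\le s\}\le s^3$, we have $\mathbb ES^{-2}\le3$. Thus $\kappa=\mathbb ES^{-1}$ is a finite positive absolute constant.

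Define
$$a(i,t)=\frac2\kappa\,\frac{\langle w_t,z_i\rangle}{s_i}\quad(i\in N),\qquad a(i,t)=0\quad(i\notin N).$$
Almost surely the columns of $a$ lie in $L_\theta$, where $\theta=(v,u_1,u_2,u_3)$. By (9),
$$\mathbb E_\gamma\,[a(i,t)_-]=b_t(z_i),\qquad \mathbb E_\gamma\|a\|^2\le\frac{12}{\kappa^2}|N|.$$
Average (8) over $\gamma$, keeping the sampling scheme fixed. Since $\Delta$ is linear and $\sum_{i,t}b_t(z_i)=|N|$, we obtain
$$p|N|-\sum_{i,t}M(i,t)b_t(z_i)\le C\Big(\varepsilon p|N|+\frac{d\log(2nT)+\xi}{\varepsilon}\Big).$$
The event on which (8) holds does not depend on the machines. Running the argument with $\varepsilon/C$ in place of $\varepsilon$, where $C\ge1$, completes the proof. □

## 5. Lower Bounds

We now show that the dependence on $T$ is present for ordinary SVMs. The hard margin SVM returns the vector $w$ of least norm such that $\langle w,z\rangle\ge1$ on its subsample. Any distribution of $z$ can be realized with the linear kernel, by taking $y$ uniform and $\mathbf x=yz$.

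**THEOREM 5.1.** *Let $d\ge2$, $T\ge2$ and $r\le\ell/2$. There is a separable distribution for which the uniform average of $T$ hard margin SVMs satisfies*
$$\mathbb E\,R(F)\ge\frac1{80}\min\Big\{1,\frac{(d-1)\log T}{r}\Big\}.$$

**Proof:** Let $e_0,\dots,e_{d-1}$ be the standard basis, and fix $\Gamma\ge T$. Consider the points
$$\bar z_0=e_0/\Gamma,\qquad \bar z_j=e_j-e_0\quad(1\le j<d).$$
Give each $\bar z_j$ with $j\ge1$ the probability
$$q=\frac1{16}\min\Big\{\frac1{d-1},\frac{\log T}{r}\Big\},$$
and give the remaining probability to $\bar z_0$.

Suppose that a subsample contains $\bar z_0$. Its SVM has coordinate $\Gamma$ along $e_0$. Along $e_j$ it has coordinate $\Gamma+1$ if $\bar z_j$ is present, and zero otherwise. Its output on $\bar z_j$ is $1$ in the first case and $-\Gamma$ in the second. This also shows that the distribution is separable.

If a subsample misses $\bar z_0$ and contains $k$ distinct points, its SVM has coordinate $-k/(k+1)$ along $e_0$. It has coordinate $1/(k+1)$ along each $e_j$ with $\bar z_j$ present, and zero along the others. Thus no machine has output greater than $1$ on any $\bar z_j$ with $j\ge1$. It follows that $F$ errs on $\bar z_j$ as soon as one subsample contains $\bar z_0$ and misses $\bar z_j$.

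Fix $j\ge1$. By Markov's inequality, with probability at least $1-\frac14-\frac18=\frac58$, the training set has at most $4q\ell$ copies of $\bar z_j$ and at least $\ell/2$ copies of $\bar z_0$. Condition on such a training set. Since $r\le\ell/2$ and $8q\le1/2$, a subsample misses $\bar z_j$ with probability at least
$$(1-8q)^r\ge e^{-16qr}\ge1/T.$$
Given this, it contains $\bar z_0$ with probability at least $1/2$. Some subsample therefore has both properties with probability at least $1-e^{-1/2}>1/3$. Summing over $j$ gives $\mathbb ER(F)\ge(d-1)q/5$. □

Notice that the same points show why Corollary 3.1 cannot be deduced from the errors of the members. The machine that misses only $\bar z_j$ has error $q$. The average of $k\le\min\{T,d-1\}$ different such machines has error $kq$, so (4) is essentially tight.

To compare the upper and lower bounds, let $\mathcal E$ be the supremum of $\mathbb ER(F)$ for the uniform average. The supremum is over separable distributions and over choices of $T$ learning rules, each of which strictly separates its subsample. Let $\mathcal E_{\rm SVM}$ be the same supremum when all the rules are hard margin SVMs.

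**THEOREM 5.2.** *For $d\ge3$, $T\ge2$ and $2d\le r\le\ell/2$,*
$$c\min\Big\{1,\frac{d\log(rT/d)}r\Big\}\le\mathcal E\le C\min\Big\{1,\frac{d\log(rT)}r\Big\}.$$
*The two sides have the same order when $rT\ge d^2$. If $T\ge\sqrt r$, then $\mathcal E_{\rm SVM}$ has order $\min\{1,d\log T/r\}$.*

**Proof:** The upper bounds follow by integrating the tail in Corollary 3.1. In view of Theorem 5.1, it remains to prove $\mathcal E\ge c\,d\log(r/d)/r$. We use the familiar coupon collector argument for consistent learners (see Auer and Ortner, 2007).

Let $k=\lfloor(d-1)/2\rfloor$, $\lambda=\log(r/k)$ and $J=\lceil4r/\lambda\rceil$. Let $P$ be uniform on the points $(1,j,\dots,j^{d-1})$, $j\in[J]$. Machines correspond to polynomials of degree less than $d$, and a positive constant separates the distribution. For $A\subseteq[J]$ with $|A|\le k$, the polynomial
$$\prod_{j\in A}\big((s-j)^2-\tfrac14\big)$$
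is negative on $A$ and positive at every other integer.

Let $W$ be the number of support points absent from $D_1$. Then
$$\mathbb EW\ge Je^{-2r/J}\ge4k\,e^{\lambda/2}/\lambda\ge4k.$$
The absence indicators are negatively correlated, so $\mathrm{Var}\,W\le\mathbb EW$. Chebyshev's inequality gives $\Pr\{W\ge k\}\ge5/9$.

Let the first machine take $A$ to be a set of $\min\{k,W\}$ absent points. Let the other machines output a sufficiently small positive constant. Then $F$ errs on $A$, and $\mathbb ER(F)\ge5k/(9J)\ge c\,d\log(r/d)/r$. □

## 6. Other Ensembles

### 6.1. LEARNED COEFFICIENTS AND DIFFERENT KERNELS

The bounds of Evgeniou et al. (2004) require coefficients fixed before training. Corollary 3.1 holds for all nonnegative coefficients at once, so they may be learned from the same data by any method. The machines may also use different kernels, with $d$ equal to the dimension of the sum of their function spaces. For linear machines on subsets of the input features, this is at most the number of features, plus one for a bias. Finally, (6) gives the same guarantee when the machines are trained on independent data sets and averaged once.

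### 6.2. RANDOM PARTITIONS

Proposition 3.1 also applies when each point is sent to one random machine. By duality, this yields a statement about convex hulls.

**COROLLARY 6.1.** *Assign $n$ points of $\mathbb R^d$ independently and uniformly to $T$ classes. With probability at least $1-\eta$, the convex hulls of the classes have a common point after the deletion of any set of fewer than*
$$\frac nT-C\sqrt{\frac nT\big(d\log(2nT)+\log(1/\eta)\big)}$$
*points.*

**Proof:** Let $A=d\log(2nT)+\log(1/\eta)$. We may assume $AT<n$, since otherwise the statement is empty for $C\ge1$. Apply Proposition 3.1 to $z_i=(\mathbf x_i,1)\in\mathbb R^{d+1}$, with $p=1/T$ and $\varepsilon=\sqrt{AT/n}$.

Suppose that deleting $k$ points leaves no common point. The cones generated by the remaining classes then intersect only at zero. The dual of an intersection of polyhedral cones is the sum of their duals. Hence there are vectors $w_t$, each nonnegative on what remains of its class, with $\sum_tw_t=(0,\dots,0,-1)$.

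This ensemble errs on all $n$ points. Only deleted points contribute to $\sum_{i,t}M(i,t)b_t(z_i)$, each by at most one. Thus $k\ge(1-\varepsilon)n/T-CA/\varepsilon$, as required. □

For the same random partition, Soberón (2018, Theorem 6.4) obtains a correction term of order $\sqrt{dTn\log(nT)}$, which is larger by a factor $T$. His use of Helly's theorem gives the alternative $d\sqrt{n\log(nT)}$. For fixed $d$ and $T$, partitions constructed by discrepancy methods do better than random ones (Lopez and Soberón, 2026).

Without deletions, Har-Peled and Zhou (2020) use parts of size $O(d^2\log d)$. A recent preprint (arXiv:2612.19446) uses Forster's decomposition to place one point in the hulls of random blocks of size $O(d\log d)$. In our terms, all these geometric results concern ensembles that err on a prescribed set of points. Theorem 3.1 must also cover every error set that the machines can select after seeing their data.

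### 6.3. AVERAGES VERSUS MAJORITY VOTES

On separable data, a hard margin SVM has expected error $O(d/r)$ (Vapnik, 1998; Bousquet et al., 2020). The same is therefore true of a majority vote of any number of them. By Theorem 5.1, averaging their real outputs can lose a factor $\log T$ relative to this guarantee, until the error reaches a constant.

The example also bears on a question of Evgeniou et al. (2004, Equation 14). They ask how fast the deterministic leave-one-out error, computed by deleting a point from every subsample that contains it, converges as $T\to\infty$. Take $d=2$, $\Gamma=2^\ell$ and $4\le r\le\ell/2$, and a training set with $\ell/2$ copies each of $\bar z_0$ and $\bar z_1$.

By Hoeffding's inequality, with probability at least $1-2Te^{-r/8}$ every subsample has at least two copies of each point. The deterministic leave-one-out error is then zero. However, a subsample consisting only of copies of $\bar z_0$ has probability greater than $2^{-\ell}$ and outputs $-2^\ell$ on $\bar z_1$, while no machine outputs more than $1$ there. The infinite ensemble thus has deterministic leave-one-out error at least $1/2$. Without a bound on the outputs, convergence can require exponentially many machines in $r$.

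## 7. Conclusions

We determined how much can be lost by averaging the real outputs of machines that separate random subsamples. The worst-case error has order $\min\{1,d\log(rT)/r\}$ when $rT\ge d^2$, and hard margin SVMs attain this order when $T\ge\sqrt r$. The underlying inequality holds for arbitrary linear machines and coefficients, with the empirical blame playing the role of the training error.

Two gaps remain. When $rT=d^{1+o(1)}$, we have not shown that $\log(rT)$ can be replaced by $\log(rT/d)$. For SVMs, when $T$ is smaller than every fixed power of $r$, we do not know whether the term $\log r$ can be removed. It would also be useful to replace $d$ by an effective dimension, so as to cover Gaussian kernels.
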